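# Rooted Two-Edge Connected Hop-Constrained Network Design on Random Points: Limits of Simple Inequalities and of Branch-and-Cut

Claude

*Autonomous unpublished manuscript*

This article studies how far cutting planes in the design variables can strengthen the linear relaxation of the rooted Two-edge connected Hop-constrained Network Design Problem. The graph is complete, the costs are Euclidean, the $n$ destinations are uniformly distributed in the unit square, and the hop bound $L\ge2$ is fixed. Call a valid inequality *$q$-simple* if it follows from at most $q$ demands, or if its coefficients are integers of absolute value at most $q$. Let $1\le q=o(n^{1/(2^L-1)})$. We show that, with probability tending to one, all the $q$-simple inequalities together yield a bound within a factor $1.003$ of $2^{-1+1/(2^L-1)}$ times the optimum. This fraction is about 63% for $L=2$ and 55% for $L=3$. The range of $q$ is best possible, and for $L=2$ the gap vanishes as soon as $q/n^{1/3}\to\infty$. Finally, for $q$ in this range, a branch-and-cut algorithm that branches on variables and uses $q$-simple cuts needs $2^{\Omega(W)}$ nodes, where $W=n^{2^{L-1}/(2^L-1)}$, to exceed that fraction by the factor $1.003$.

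**Keywords:** survivable networks; hop-constraints; valid inequalities; integrality gap; probabilistic analysis; branch-and-cut

## 1. INTRODUCTION

Consider a complete graph $G=(N,E)$ with edge costs $c$, a *root* $s\in N$, a set $T\subseteq N\setminus\{s\}$ of *destinations*, and an integer $L\ge2$. The remaining nodes are *Steiner nodes*. An edge set $F$ *serves* $S\subseteq T$ if, for each $t\in S$, it contains two edge-disjoint $st$-paths with at most $L$ edges each. The rooted *Two-edge connected Hop-constrained Network Design Problem* (THNDP) asks for a cheapest edge set serving $T$. Its value is denoted by OPT.

Huygens, Labbé, Mahjoub, and Pesneau [8] formulate this problem for $L=2,3$ with $st$-cut and $L$-path-cut inequalities. They add double cut, triple path-cut, rooted-partition, and rooted-opt-partition inequalities, and test a branch-and-cut algorithm on random complete graphs with rounded Euclidean costs. On their largest random rooted instances the reported root gaps exceed 30%. These instances were not solved, so the experiments do not tell whether the relaxation is at fault, or whether further families of inequalities would repair it.

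We answer the asymptotic form of this question for two large families. Let $q\ge1$ be an integer, and write $a(F)=\sum_{e\in F}a(e)$. An inequality $ax\ge b$ is called

- a *$q$-demand inequality* if there is a set $S\subseteq T$, $|S|\le q$, such that $a(F)\ge b$ for every $F$ serving $S$;
- *$q$-bounded* if $a(F)\ge b$ for every $F$ serving $T$, and the $a(e)$ are integers with $|a(e)|\le q$;
- *$q$-simple* if it is of either kind.

The first kind may have arbitrary coefficients. The second may involve all the demands and have any right-hand side. Every inequality used in [8] is 2-bounded.

We prove that on random points all the $q$-simple inequalities together leave a gap of about 37% of the optimum for $L=2$ and 45% for $L=3$, even when $q$ grows as a small power of $n$. Asymptotically they improve the basic relaxation of [8] by less than 0.3%. We determine the power at which this stops being true, and show that branching on variables does not help unless the tree is very large.

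For one demand and $L=2,3$, Huygens, Mahjoub, and Pesneau [9] show that the trivial, $st$-cut, and $L$-path-cut inequalities describe the convex hull of the solutions. The basic relaxation of [8] is therefore the one given by all 1-demand inequalities. Inequalities for higher connectivity and for node-disjoint paths are developed in [4, 5]. The flow formulation of Botton et al. [2] couples the demands only through the design variables, so its relaxation is no stronger than the 1-demand inequalities. Mahjoub, Simonetti, and Uchoa [10] give a stronger extended formulation for the rooted case, which our bounds do not cover.

Clementi et al. [3] determine the order of magnitude of the cost of a bounded-hop spanning tree on random points, and the length scales we use are those of that problem. The closest work in method is that of Ahn, Cooper, Cornuéjols, and Frieze [1]. They compare discs with hexagons to show that the relaxation of the planar $k$-median problem is within 0.3% of the optimum, and they bound the size of branch-and-bound trees. We take from them this comparison and the form of the dual prices, and apply both recursively. Frieze and Pegden [6] and Pegden and Sevekari [11] show that a positive gap persists for the random Euclidean traveling salesman problem, in [11] after adding combs of bounded size. It is also classical that undirected relaxations can lose a factor of two on trees; see [7]. The main new step here is a rounding procedure that adapts to a given inequality, and so treats all $q$-simple inequalities without describing them.

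We write $A\lesssim B$ for $A\le(1+o(1))B$ as $n\to\infty$, and $A\ll B$ for $A=o(B)$. Constants, including those in $O(\cdot)$, depend only on $L$ unless otherwise stated. We always take $n$ sufficiently large. A *dyadic square* is a square of the grid of side $2^{-i}$ on $U=[0,1]^2$, for some integer $i\ge0$.

Section 2 states the results, and Section 3 introduces the cost functions used in the proofs. Section 4 derives lower bounds from valid inequalities. Section 5 constructs a fractional solution, and Section 6 gives the rounding procedure. Section 7 deals with branch-and-cut, and Section 8 concludes.

## 2. RANDOM INSTANCES AND MAIN RESULTS

The destinations are $n$ independent uniform points of $U$. The root and any Steiner nodes are placed arbitrarily in $U$, and $c(uv)=|u-v|$.

Let $\lambda=\ln n$, and let $\delta$ be the power of two in $[\lambda/\sqrt n,\,2\lambda/\sqrt n)$. The dyadic squares of side $\delta$ are called *pixels*. An instance is *regular* if every pixel contains between $(1-\lambda^{-1/4})n\delta^2$ and $(1+\lambda^{-1/4})n\delta^2$ destinations. By Chernoff's bound, this fails with probability at most $2n\exp(-\lambda^{3/2}/3)=o(1)$.

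*From now on the instance is regular, and all estimates are uniform over regular instances.* In particular, for $\rho\ge\delta$, a dyadic square of side $\rho$ contains $(1+o(1))n\rho^2$ destinations, and a disc of radius $\rho$ contains $O(n\rho^2)$.

Let $\mathrm{LP}^{\rm dem}_q$, $\mathrm{LP}^{\rm bd}_q$, and $\mathrm{LP}_q$ be the minimum of $cx$ over the points $x\in[0,1]^E$ that satisfy all $q$-demand, all $q$-bounded, and all $q$-simple inequalities, respectively. Put

$$p=\frac1{2^L-1},\qquad W=n^{(1+p)/2},\qquad e_J=\frac{2^{L-J}-2}{2^L-1}\quad(0\le J\le L-1),$$

$$\theta=\Big(\frac13+\frac{\ln3}{4}\Big)\Big(\frac{\sqrt3\,\pi}{2}\Big)^{1/2}<1.00285,\qquad \Lambda=2\gamma W\int_U|z-s|^{p}\,dz .$$

Here $\gamma>0$ is a constant given in Section 3; for $L=2$ it is $(3/\pi)^{1/3}$. Thus $\Lambda=\Theta(W)$.

**Theorem 1.** *We have $\Lambda\lesssim\mathrm{OPT}\lesssim\theta\Lambda$.*

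**Theorem 2.** *If $0\le J\le L-2$ and $q\ll n^{2^Jp}$, then $\mathrm{LP}_q\lesssim\theta\,2^{-e_J}\Lambda$.*

**Theorem 3.** *(i) We have $\mathrm{LP}^{\rm dem}_1\gtrsim2^{-e_0}\Lambda$.*

*(ii) If $1\le J\le L-1$ and $q\gg n^{(2^J-1)p}$, then $\mathrm{LP}^{\rm dem}_q\gtrsim2^{-e_J}\Lambda$.*

*(iii) If $q\gg n^{(2^{L-1}-1)p}$, then $\mathrm{LP}^{\rm bd}_q\gtrsim\mathrm{OPT}$.*

So $\mathrm{LP}_q/\mathrm{OPT}$ is asymptotically within a factor $\theta$ of $2^{-1+p}$ throughout the range $1\le q\ll n^p$, and it jumps when $q\gg n^p$. Table 1 gives the values for $L=2,3$. For these $L$, the relaxation of [8] has a value between $\mathrm{LP}^{\rm dem}_1$ and $\mathrm{LP}_2$, with or without the additional inequalities.

TABLE 1. Asymptotic strength of the $q$-simple inequalities.

| $L$ | Range of $q$ | $\mathrm{LP}_q/\mathrm{OPT}$ for large $n$ |
|---|---|---|
| 2 | $1\le q\ll n^{1/3}$ | between 0.628 and 0.632 |
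| 2 | $q\gg n^{1/3}$ | tends to 1 |
| 3 | $1\le q\ll n^{1/7}$ | between 0.550 and 0.554 |
| 3 | $n^{1/7}\ll q\ll n^{2/7}$ | between 0.818 and 0.823 |
| 3 | $q\gg n^{3/7}$ | tends to 1 |

A *fixing* assigns the value 0 or 1 to some variables. An inequality is *$q$-simple under a fixing* if the definition of Section 1 holds with $F$ restricted to the edge sets that comply with the fixing. A *$q$-simple branch-and-cut tree* is a binary tree in which each internal node branches on one variable. At each leaf, $cx$ is minimized over $[0,1]^E$ subject to the fixing of that leaf and to any inequalities that are $q$-simple under it. Locally valid cuts are therefore allowed. The *bound* of the tree is the least value at a leaf.

**Theorem 4.** *Let $0\le J\le L-2$, $q\ll n^{2^Jp}$, and $\varepsilon>0$. There is $\eta>0$, depending only on $L$, $\varepsilon$, and the sequence $q$, such that for large $n$ every $q$-simple branch-and-cut tree with bound at least $(\theta2^{-e_J}+\varepsilon)\,\mathrm{OPT}$ has at least $2^{\eta W}$ leaves.*

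For instance, with $L=2$ and $q\ll n^{1/3}$, proving a bound of $0.632\,\mathrm{OPT}$ takes $2^{\Omega(n^{2/3})}$ nodes.

## 3. SCALES AND COST FUNCTIONS

Put $r_0=n^{-1/2}$ and, for $1\le j\le L$,

$$p_j=\frac1{2^j-1},\qquad r_j=n^{((2^j-1)p-1)/2},\qquad q_j=n^{2^{j-1}p}.$$

Then $r_L=1$, and

$$\frac{r_j}{r_{j-1}^2}=nr_1=W,\qquad \frac{r_j^2}{r_{j-1}^2}=Wr_j=q_j. \tag{1}$$

In the networks we construct, the $j$th edge of a path from a destination to $s$ will have length of order $r_j$.

Fix $J\in\{0,\dots,L-1\}$. Let $w_j=1/2$ if $J<j<L$, and $w_j=1$ otherwise. The weight $w_j$ is the share of the cost of the $j$th edges that the relaxation will pay.

Let $\nu(a)$ and $\mu(a)$ be the integrals of $|z|^a$ over the disc and the regular hexagon of unit area centered at the origin. For $f>0$, define $g_1(f)=h_1(f)=w_1f$ and

$$g_{j+1}(f)=\min_{A>0}\Big\{\frac{w_{j+1}f}{nA}+\nu(p_j)\,g_j(\sqrt A)\Big\},\qquad h_{j+1}(f)=\min_{A>0}\Big\{\frac{w_{j+1}f}{nA}+\mu(p_j)\,h_j(\sqrt A)\Big\}. \tag{2}$$

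All these functions are zero at $f=0$. In (2), the $nA$ destinations of a region of area $A$ reach its center in $j$ hops and then share one edge of length $f$. Let $A_j(f)$ be the minimizer in the definition of $h_{j+1}(f)$.

**Lemma 1.** *(i) There are positive constants $\gamma_j,\gamma'_j$ such that $g_j(f)=\gamma_jr_1(f/r_j)^{p_j}$ and $h_j(f)=\gamma_j'r_1(f/r_j)^{p_j}$. Moreover, $A_j(f)$ is a constant multiple of $r_j^2(f/r_{j+1})^{1-p_{j+1}}$.*

*(ii) For $1\le j<L$, we have $n\int_{\mathbb R^2}\big(g_{j+1}(f)-g_j(|z|)\big)^+dz=w_{j+1}f$.*

*(iii) If $\gamma$ denotes the value of $\gamma_L$ when all weights equal 1, then $\gamma_L=2^{-e_J}\gamma$ and $\gamma_L'\le\theta\gamma_L$.*

**Proof.** (i) We use induction, starting from $\gamma_1=\gamma_1'=w_1$. Substitute $A=r_j^2a$ and $f=r_{j+1}\phi$. By (1), the first expression in braces in (2) becomes
$$r_1\big(w_{j+1}\phi/a+\nu(p_j)\gamma_ja^{p_j/2}\big).$$
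At its minimum the first term is $p_j/2$ times the second. Since $p_{j+1}=p_j/(p_j+2)$, the minimizing $a$ is a constant multiple of $\phi^{1-p_{j+1}}$, and the formula for $g_{j+1}$ holds with

$$\gamma_{j+1}=(1+p_j/2)\,\big(\nu(p_j)\gamma_j\big)^{1-p_{j+1}}\,(2w_{j+1}/p_j)^{p_{j+1}}. \tag{3}$$

The same computation applies to $h_{j+1}$, with $\mu$ in place of $\nu$.

(ii) Let $A=\pi R^2$ be the minimizer for $g_{j+1}(f)$. As $\nu(a)=\pi^{-a/2}/(1+a/2)$, we get
$$g_{j+1}(f)=(1+p_j/2)\,\nu(p_j)\,g_j(\sqrt A)=g_j(R).$$
The integrand is thus supported on the disc of radius $R$, on which $g_j(|z|)$ has mean $\nu(p_j)g_j(\sqrt A)$. The identity now follows from (2).

(iii) By (3), $\gamma_{j+1}^{1/p_{j+1}}$ equals $w_{j+1}(\gamma_j^{1/p_j})^2$ times a factor independent of the weights. Hence $\gamma_L=\gamma\prod_jw_j^{2^{L-j}p}=2^{-e_J}\gamma$.

Let $R(\varphi)$ be the radial function of the hexagon. Then $\mu(a)/\nu(a)$ is the mean over $\varphi$ of $(\sqrt\pi R(\varphi))^{a+2}$, so it is log-convex in $a$ by Hölder's inequality. It equals 1 at $a=0$, and direct integration gives $\theta$ at $a=1$. Thus $\mu(p_j)\le\theta^{p_j}\nu(p_j)$. Induction with (3) gives $\gamma'_j\le\theta^{1-p_j}\gamma_j$. ∎

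The functions $g_j$ and $h_j$ are increasing and concave, and hence subadditive. Lemma 1 also gives

$$2n\int_Ug_L(|z-s|)\,dz=2^{-e_J}\Lambda,\qquad 2n\int_Uh_L(|z-s|)\,dz\le\theta\,2^{-e_J}\Lambda. \tag{4}$$

## 4. VALID INEQUALITIES

In this section we prove Theorem 3 and the lower bound of Theorem 1. Let $M=g_L(2)=\Theta(r_1)$ and $\hat g_j=\min\{g_j,M\}$. Choose a constant $K$ with $g_j(Kr_j)\ge M$ for all $j$.

The *price* paid by a destination $t$ for moving from $u$ to $v$ at step $j$ is

$$\pi_1(t;u,v)=\begin{cases}\hat g_1(|u-v|)&\text{if }u=t,\\0&\text{otherwise,}\end{cases}\qquad \pi_j(t;u,v)=\big(\hat g_j(|u-v|)-g_{j-1}(|t-u|)\big)^+\quad(j\ge2).$$

There are two exceptions: the price is zero if $|u-v|<r_j/\lambda$, and it is zero if $j=L$ and $v\ne s$. We write $\pi_j(S;u,v)=\sum_{t\in S}\pi_j(t;u,v)$.

**Lemma 2.** *(i) There is $\zeta=o(r_1)$ such that, for every $t\in T$, every path $(t=v_0,\dots,v_k=s)$ with $k\le L$ satisfies*
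$$\sum_{j=1}^k\pi_j(t;v_{j-1},v_j)\ge g_L(|t-s|)-\zeta.$$

*(ii) Uniformly in $u$ and $v$, we have $\pi_j(T;u,v)\lesssim w_j\min\{|u-v|,Kr_j\}$.*

**Proof.** (i) Put $v_j=s$ for $k<j\le L$; these extra steps have price zero. Let $\phi_0=0$ and $\phi_j=\hat g_j(|t-v_j|)$. Since $\phi_L=g_L(|t-s|)$, it suffices to show that
$$\phi_j-\phi_{j-1}\le\pi_j(t;v_{j-1},v_j)+o(r_1).$$
The first exception changes a price by at most $g_j(r_j/\lambda)=o(r_1)$, and the second does not occur, so we may ignore both.

The case $j=1$ is immediate. Let $j\ge2$. If $\phi_{j-1}=M$, the left-hand side is nonpositive. Otherwise $\phi_{j-1}=g_{j-1}(|t-v_{j-1}|)$ and $|t-v_{j-1}|\le Kr_{j-1}$. Subadditivity then gives $\phi_j\le\hat g_j(|v_{j-1}-v_j|)+g_j(Kr_{j-1})$, and the last term is $o(r_1)$.

(ii) We may assume that $j\ge2$ and $|u-v|\ge r_j/\lambda$. Define $f$ and $R$ by $\hat g_j(|u-v|)=g_j(f)=g_{j-1}(R)$. Then $f\le\min\{|u-v|,Kr_j\}$. Also $R=\Omega(r_{j-1}/\lambda)$, so $\delta/R\to0$ uniformly. Summing pixel by pixel gives

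$$\pi_j(T;u,v)\lesssim n\int_{\mathbb R^2}\Big(g_{j-1}(R)-g_{j-1}\big((|z|-2\delta)^+\big)\Big)^+dz .$$

After rescaling $z$ by $R$, we see that deleting $2\delta$ changes the integral by a factor $1+o(1)$. Lemma 1(ii) completes the proof. ∎

A fractional solution may use one edge in both directions at the same step. The next inequalities express that an integer solution can hardly do so. Put $\ell_k=\lambda^{3^k}r_k$ for $0\le k\le L-1$. For an edge $e$, let $X(e)$ be the set of destinations that lie within distance $2\ell_{k-1}$ of an end of $e$, for some $k\in\{1,\dots,L-1\}$ with $c(e)>\ell_k$. Taking the largest such $k$, if there is one, and using (1), we obtain

$$M\,|X(e)|=O\big(r_1n\ell_{k-1}^2/\ell_k\big)\,c(e)=O(c(e)/\lambda). \tag{5}$$

For $S\subseteq T$ and $e=uv$, define

$$a_S(e)=\sum_{j\le J}\max\{\pi_j(S;u,v),\pi_j(S;v,u)\}+\sum_{j>J}\big(\pi_j(S;u,v)+\pi_j(S;v,u)\big)+2M\,|S\cap X(e)| .$$

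**Lemma 3.** *If all the nodes of $S$ are at distance more than $2\ell_{L-1}$ from $s$, then the incidence vector of every $F$ serving $S$ satisfies*

$$a_Sx\ge2\sum_{t\in S}\big(g_L(|t-s|)-\zeta\big). \tag{6}$$

**Proof.** Let $S'=S\setminus\bigcup_{e\in F}X(e)$. The last term of $a_S$ pays for the nodes of $S\setminus S'$.

Let $t\in S'$. By induction on $k\le L-1$, the $k$th edge of any walk in $F$ starting at $t$ has length at most $\ell_k$. Indeed, the preceding edges have total length at most $2\ell_{k-1}$, so a longer edge $e$ would put $t$ in $X(e)$. It follows that no walk in $F$ with at most $L-1$ edges joins $t$ to $s$.

For each $t\in S'$, choose two edge-disjoint paths of at most $L$ edges, directed toward $s$. Suppose that one chosen path goes from $u$ to $v$ at step $j$ and another goes from $v$ to $u$ at step $j$. Following the first up to $u$ and the second from $u$ gives a walk to $s$ with at most $(j-1)+(L-j)$ edges, a contradiction.

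So at each step an edge is used in one direction only. Moreover, each destination uses an edge at most once. The total price of the chosen paths is therefore at most the sum over $F$ of the first two terms of $a_S$. Lemma 2(i) gives (6). ∎

**Proof of Theorem 3.** For (i) and (ii), we choose a family $\mathcal S$ of disjoint sets, each of at most $q$ destinations. First discard the $o(n)$ destinations within distance $2\ell_{L-1}$ of $s$.

If $J=0$, let $\mathcal S$ consist of the remaining singletons. If $J\ge1$, then $q\gg nr_J^2$, so there is a power of two $\rho\le1$ with $\rho\gg r_J$ and $2n\rho^2\le q$. Discard also the $o(n)$ destinations within distance $\sqrt{\rho r_J}$ of the boundary of their dyadic square of side $\rho$. The remaining destinations of each such square form a member of $\mathcal S$.

**Claim.** Uniformly in $e$, we have $\sum_{S\in\mathcal S}a_S(e)\lesssim c(e)$.

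**Proof.** By (5), the terms involving $X(e)$ are negligible. If $c(e)<r_1/\lambda$, all prices on $e$ vanish. Otherwise, let $j$ be the largest index with $c(e)\ge r_j/\lambda$. The steps after $j$ contribute nothing. By Lemma 2(ii), the steps before $j$ contribute $O(r_{j-1})=o(c(e))$. We bound the contribution of step $j$ with the same lemma.

If $j=L$, at most one direction has positive prices. If $J<j<L$, each direction contributes $\lesssim c(e)/2$. If $j\le J$ and $c(e)\ge2Kr_j$, each direction contributes $\lesssim Kr_j\le c(e)/2$.

Finally, let $j\le J$ and $c(e)<2Kr_j$. The destinations that have a positive price on $e$ at step $j$ lie in a set of diameter $O(r_j)\ll\sqrt{\rho r_J}$. This set meets at most one member of $\mathcal S$, and for that member only the larger of the two directions is counted. □

We now add the inequalities (6) over $\mathcal S$. By regularity and (4), the right-hand sides sum to $2^{-e_J}\Lambda+o(W)$. The claim gives (i) and (ii). Taking $J=L-1$ and $q=n$ also gives $\mathrm{OPT}\gtrsim\Lambda$.

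For (iii), let $a(e)=\lfloor qc(e)/2\rfloor\le q$. Every solution contains a solution with at most $2Ln$ edges. Hence $ax\ge q\,\mathrm{OPT}/2-2Ln$ is a $q$-bounded inequality. It implies $cx\ge\mathrm{OPT}-4Ln/q$, and the hypothesis says that $n/q\ll W$. ∎

## 5. A FRACTIONAL SOLUTION

We now build a random network in which, up to negligible terms, an edge between two destinations is as likely to be used in one direction as in the other. At the levels $J<j<L$, the fractional solution will pay for one direction only.

Let $\omega\to\infty$ be a sequence of powers of two with $\omega\le\lambda$. For $1\le j\le L-1$, let $\hat r_j$ be the power of two in $[r_j,2r_j)$, and put

$$\alpha_j=\hat r_j\,\omega^{-3^j},\qquad\beta_j=\hat r_j\,\omega^{3^L},\qquad n_j=n\alpha_j^2 .$$

The dyadic squares of side $\alpha_j$ are the *$j$-cells*, and those of side $\beta_j$ are the *$j$-blocks*. The $(L-1)$-blocks are called *top blocks*. These partitions are nested, since $\delta<\alpha_1<\beta_1<\alpha_2<\dots<\beta_{L-1}<1$. Each destination is regarded as a *0-cell*, and $n_0=1$.

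Color the destinations of each pixel red and blue as evenly as possible. For $j\ge1$, a $j$-cell then has $(1+o(1))n_j/2$ destinations of each color.

For $j$-cells $C,C'$, let $d(C,C')$ be the distance between their centers plus $r_j/\omega$. This is at least the distance between any point of $C$ and any point of $C'$.

**Tilings.** For $j=L-1,\dots,1$ in turn, we define a random map $\psi$ that sends each $j$-cell to a $j$-cell of the same $j$-block. For a top block $B$, let $f(B)$ be the distance from its center to $s$, plus $1/\omega$. For a $j$-block $B$ inside a $(j+1)$-cell $C$, let $f(B)=d(C,\psi(C))$.

Given $f(B)$, we use fresh randomness as follows. Tile the plane with translates of a regular hexagon $H_B$, centered at the origin and of area $A_j(f(B))$, and shift the tiling by a uniform vector of $H_B$. In each $j$-cell $C$ of $B$ choose a uniform point $z_C$, and let $z_C'$ be the center of its tile. If $z'_C\in B$, let $\psi(C)$ be the $j$-cell containing $z_C'$. Otherwise let $\psi(C)=C$. In both cases,

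$$d(C,\psi(C))\le|z_C'-z_C|+2r_j/\omega. \tag{7}$$

By Lemma 1(i) and downward induction, $r_{j+1}/\omega\le f(B)=O(r_{j+1})$. Thus $H_B$ has area $\Omega(r_j^2/\omega)$ and diameter at most $K'r_j$, for some constant $K'$.

Given $f(B)$ and $z_C$, the vector $z'_C-z_C$ is uniform in $H_B$. For distinct cells $C,C'$ of $B$, it follows that
$$\Pr[\psi(C)=C'\mid f(B)]=\frac1{\alpha_j^2A_j(f(B))}\int_C\int_{C'}\mathbf 1[z'-z\in H_B]\,dz'\,dz .$$
As $H_B=-H_B$, the function $\sigma(C,C')=\Pr[\psi(C)=C']$ is symmetric.

A $j$-cell is a *border cell* if it has a point within distance $K'r_j$ of the boundary of its $j$-block. It is *open* if it is a border cell or contains the center of a tile of that block's tiling. So $\psi(C)$ is always open. Given $f(B)$, a non-border cell of $B$ is open with probability at most $\alpha_j^2/A_j(f(B))$. The 0-cells are all open and non-border.

**Hubs and links.** In each $j$-cell, $j\ge1$, choose a red and a blue destination as its *hubs*. The choices are uniform, and independent of each other and of the tilings. A 0-cell is its own hub for both colors.

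Let $D$ be an open $(j-1)$-cell, and fix a color. If $j<L$, let $C$ be the $j$-cell containing $D$. The *standard link* of level $j$ goes from the hub of $D$ to the hub of $\psi(C)$, and the *short link* goes from the hub of $D$ to the hub of $C$. All these hubs are taken for the fixed color. If $j=L$, the standard link goes from the hub of $D$ to $s$. A link whose ends coincide needs no edge and costs nothing.

The standard links form the *standard network*. It serves $T$, by the following observation.

**Lemma 4.** *Let $t\in T$. Suppose that, for each color, $F$ contains a walk $(t,v_1,\dots,v_i,s)$ with $1\le i\le L-1$, where $v_1,\dots,v_i$ are destinations of that color and consecutive nodes may coincide. Then $F$ serves $\{t\}$.*

**Proof.** Extract a path from each walk. The two paths have no common internal node, so they can share an edge only if both consist of the edge $ts$. The walk whose color differs from that of $t$ does not contain this edge. ∎

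**The vector.** Put $\tau_1(f)=1$ and $\tau_j(f)=2/(nA_{j-1}(f))$ for $j\ge2$. For $j<L$, let $u\in C$ and $v\in C'$ be distinct destinations, where $C,C'$ are $j$-cells of one $j$-block. If $j\ge2$, we also require $u$ and $v$ to have the same color. Define

$$y_j(uv)=2\,\sigma(C,C')\,\tau_j(d(C,C'))/n_j .$$

This is well defined because $\sigma$ and $d$ are symmetric. For a destination $u$ in a top block $B$, define $y_L(su)=\tau_L(f(B))/2$. All other entries of $y_1,\dots,y_L$ are zero.

Let $N_j(u,v)$ be the expected number of standard links of level $j$ that leave a non-border cell and go from $u$ to $v$. A destination is the hub of its color in its $j$-cell with probability $(2+o(1))/n_j$. Conditioning on $\psi(C)=C'$ and using the bound on the probability that a cell is open, we get

$$N_j(u,v)\lesssim y_j(uv)\quad(j<L),\qquad N_L(u,s)\lesssim2y_L(su). \tag{8}$$

Let $y'(e)$ be the expected number of links on $e$ that are short links, or standard links leaving a border cell. Let $y''$ be the sum, over all $j<L$ and all $j$-blocks $B$, of the vector with value
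$$\xi_j=\frac{W}{\omega n^2\beta_j^3}$$
on every edge between two destinations of $B$. Finally, put

$$\bar x=\sum_{j=1}^L2w_jy_j+y'+y'' .$$

**Lemma 5.** *All the entries of $\bar x$ are $o(1)$, and $c\bar x\lesssim\theta\,2^{-e_J}\Lambda$.*

**Proof.** We have $n_1\to\infty$. For $j\ge2$, the values of $\tau_j$ that occur are $O(\omega/(nr_1^2))=o(1)$. Also $y'(e)=O(1/n_1)$ and $\xi_j\le1/(nr_1^2)$. This proves the first assertion.

There are $n/n_{j-1}\le\omega^{2\cdot3^{j-1}}/r_{j-1}^2$ cells of level $j-1$. Their short links have length $O(\omega^{-3^j}r_j)$. A fraction $O(\omega^{-3^L})$ of them are border cells, and their standard links have length $O(r_j)$. By (1), $cy'=O(W/\omega)$. The $j$-blocks contain $O(n^2\beta_j^2)$ pairs of destinations, each at distance at most $2\beta_j$, so $cy''=O(W/\omega)$ as well.

For $j<L$, let $d_j=d(C,\psi(C))$ for a uniformly chosen $j$-cell $C$. Let $d_L=f(B)$ for a uniformly chosen top block $B$. Then $d_{j+1}$ is distributed as $f(B)$ for a uniformly chosen $j$-block $B$. Put $\Phi_1(f)=f$ and $\Phi_j(f)=f/(nA_{j-1}(f))$ for $j\ge2$.

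For given cells $C,C'$, the number of ordered pairs $(u,v)$ in the definition of $y_j$ is $\lesssim n_1^2$ if $j=1$, and $\lesssim n_j^2/2$ if $1<j<L$. Each edge arises from two ordered pairs. Hence
$$cy_j\lesssim n\,\mathbb E\,\Phi_j(d_j),$$
and this also holds for $j=L$, directly from the definition.

The mean of $h_j(|z|)$ over $H_B$ is $\mu(p_j)h_j\big(\sqrt{A_j(f(B))}\big)$, and $h_j(2r_j/\omega)=o(r_1)$. So (2), (7), and subadditivity give

$$\mathbb E\,h_{j+1}(d_{j+1})\ge w_{j+1}\,\mathbb E\,\Phi_{j+1}(d_{j+1})+\mathbb E\,h_j(d_j)-o(r_1).$$

Summing over $j$ and using $h_1=w_1\Phi_1$, we obtain $c\bar x\le2n\,\mathbb E\,h_L(d_L)+o(W)$. Since $\mathbb E\,h_L(d_L)=\int_Uh_L(|z-s|)\,dz+o(r_1)$, the result follows from (4). ∎

**Proof of Theorem 1.** The lower bound was proved in Section 4. For the upper bound take $J=L-1$, so that all weights equal 1. By (8) and Lemma 5, the standard network has expected cost $\lesssim c\bar x\lesssim\theta\Lambda$. ∎

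## 6. ROUNDING AGAINST A GIVEN INEQUALITY

For a top block $B$, let $E_B$ be the set of edges with both ends in $(T\cap B)\cup\{s\}$. Let $\bar x^B$ agree with $\bar x$ on $E_B$ and vanish elsewhere. The sets $E_B$ are disjoint and cover the support of $\bar x$.

**Theorem 5.** *Let $0\le J\le L-2$, and suppose that $q\omega^m\ll q_{J+1}$ for every constant $m$. There is a sequence $\varepsilon_n\to0$ with the following property. Let $B_0$ be a top block, $S\subseteq T\cap B_0$, and $a\in\mathbb R^E_+$. Assume that*

*(a) $|S|\le q$, or*

*(b) $a(e)\in\{0,1,\dots,q\}$ for all $e$.*

*Then some $F\subseteq E_B$, with $B=B_0$, serves $S$ and satisfies $a(F)\le(1+\varepsilon_n)\,a\bar x^{B_0}$.*

**Proof.** Fix one of the two cases that applies. We work inside $B_0$, and put $a(uu)=0$. For each level $j$ with $J<j<L$, we *mark* some destinations.

- In case (a), the destinations marked at level $j$ are those of $S$ if $j=1$, and those of the $(j-1)$-blocks that meet $S$ if $j\ge2$.
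- In case (b), a destination $u$ is marked at level $j$ if $a(uv)>0$ for at least $n_j/\omega$ destinations $v$ of its $j$-block.

Nothing is marked at the other levels. A $j$-block is *heavy* if at least $n_j/\omega$ of its destinations are marked at level $j$, and *light* otherwise.

In case (a) all blocks are light. Indeed, at most $q\,\omega^{O(1)}nr_{j-1}^2$ destinations are marked at level $j$, whereas $n_j/\omega\ge\omega^{-O(1)}q_j\,nr_{j-1}^2$ and $q_j\ge q_{J+1}$.

Draw the tilings and hubs as in Section 5, with one change: in a light $j$-block, the hubs of the $j$-cells are drawn among the destinations not marked at level $j$. This multiplies the probability that a given node is a given hub by at most $1+O(1/\omega)$. So (8) still holds, and the expected numbers of links counted by $y'$ grow by a factor of at most $1+o(1)$.

We build $F$ as follows. For each level $j$, each open $(j-1)$-cell $D$, and each color, let $u$ be the hub of $D$. If $j<L$, let $C$ and $B$ be the $j$-cell and the $j$-block containing $D$. Apply the first rule that fits.

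1. If $j\le J$ or $j=L$, take the standard link.
2. If $B$ is heavy, take the short link, and join the hub of $C$ to $s$.
3. If $u$ is marked at level $j$, take the standard link.
4. In case (a), take nothing. In case (b), let $v$ be the hub of $\psi(C)$, and let $v'$ be the hub of the first border cell of $B$ other than $\psi(C)$, in a fixed order. Take whichever of $uv$ and $uv'$ has the smaller coefficient in $a$.

**Claim 1.** The set $F$ serves $S$.

**Proof.** Start at $t\in S$ and follow the links of one color, level by level. If Rule 2 is met at level $j$, the walk reaches $s$ after $j+1\le L$ steps. As long as it is not met, step $j<L$ leads to the hub of an open $j$-cell in the $j$-block of $t$, and step $L$ leads to $s$. In case (a) the walk never meets Rule 4, because step $j$ starts at $t$ if $j=1$, and in the $(j-1)$-block of $t$ otherwise. Lemma 4 now applies. □

**Claim 2.** Under Rule 4, the expected $a$-cost is $O(1/\omega)$ times that of the standard link it replaces.

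**Proof.** Only case (b) needs an argument. Given the tilings and $u$, the hubs $v$ and $v'$ are independent. The cost is at most $a(uv)\,\mathbf 1[a(uv')>0]$. As $u$ is unmarked, fewer than $n_j/\omega$ of the $(1+o(1))n_j/2$ choices of $v'$ have $a(uv')>0$. □

**Claim 3.** For a heavy $j$-block $B$, the edges to $s$ taken under Rule 2 have total $a$-cost at most the contribution of $B$ to $ay''$.

**Proof.** We are in case (b). These edges cost at most $2q(\beta_j/\alpha_j)^2=q\,\omega^{O(1)}$. At least $(n_j/\omega)^2/2$ edges between destinations of $B$ have coefficient at least 1. By (1), the contribution of $B$ is therefore at least

$$\frac{\xi_jn_j^2}{2\omega^2}=\frac{W\alpha_j^4}{2\omega^3\beta_j^3}\ge\omega^{-O(1)}Wr_j=\omega^{-O(1)}q_j .$$

The hypothesis on $q$ gives the claim. □

It remains to add up the expected costs. Consider first the links leaving non-border cells. At a level $j$ governed by Rule 1, they cost $\lesssim2\,ay_j=2w_j\,ay_j$ by (8).

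At a level $J<j<L$, Claim 2 shows that Rules 3 and 4 cost at most

$$\sum_{(u,v):\ u\text{ marked}}a(uv)N_j(u,v)+O(1/\omega)\sum_{(u,v):\ u\text{ unmarked}}a(uv)N_j(u,v),$$

where the sums range over ordered pairs in light $j$-blocks. In such a block, $N_j(u,v)=0$ whenever $v$ is marked. So at most one of the two directions of an edge contributes to the first sum. By (8), the total is $\lesssim ay_j=2w_j\,ay_j$.

The short links and the links leaving border cells cost $\lesssim ay'$ in expectation, again using Claim 2. The remaining edges are those of Claim 3. Hence $\mathbb E\,a(F)\lesssim a\bar x^{B_0}$. None of the error terms depends on $a$, $S$, or $B_0$, and some outcome costs no more than the expectation. ∎

## 7. BRANCH-AND-CUT

Theorems 2 and 4 both follow from the next result.

**Theorem 6.** *Let $0\le J\le L-2$, $q\ll n^{2^Jp}$, and $k\ll W$. For every fixing of at most $k$ variables, there is a point $x\in[0,1]^E$ that complies with the fixing and satisfies all the inequalities that are $q$-simple under it. Uniformly over these fixings, $cx\lesssim\theta\,2^{-e_J}\Lambda$.*

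**Proof.** Let $\omega$ be the largest power of two not exceeding $\ln\min\{n,\ q_{J+1}/q,\ W/(k+1)\}$. Then Theorem 5 applies, and $(k+1)\omega^m\ll W$ for every constant $m$.

Let $Z$ be the set of destinations incident with a fixed edge, so that $|Z|\le2k$. Choose two destinations $u_1,u_2\notin Z$. A top block is *touched* if it meets $Z\cup\{u_1,u_2\}$. We first serve the touched blocks by an integer solution.

Draw the standard network on these blocks. By (1), its cost in one top block is at most
$$\sum_{j=1}^L O\big(r_j\,n\beta_{L-1}^2/n_{j-1}\big)\le\omega^{O(1)}Wr_{L-1}^2=\omega^{O(1)}.$$
Call a destination of a touched block *affected* if one of its two walks visits $Z$. A given destination is a hub of its $j$-cell with probability $O(1/n_j)$. In that role it is visited only by the at most $\omega^{O(1)}n_j$ destinations of its $j$-block. So some outcome has at most $k\omega^{O(1)}$ affected destinations.

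For this outcome, let $R$ consist of

- the walks of the unaffected destinations of the touched blocks,
- the triangle $su_1u_2$,
- the edges $tu_1$ and $tu_2$ for each affected $t\notin\{u_1,u_2\}$, and
- the edges fixed to 1.

Then $R$ complies with the fixing and serves all the destinations of the touched blocks. Moreover, $c(R)\le(k+1)\omega^{O(1)}=o(W)$. If $B$ is untouched, then $E_B$ contains no edge of $R$ and no fixed edge. Let $x^R$ be the incidence vector of $R$, and put

$$x=x^R+(1+\varepsilon_n)\sum_{B\text{ untouched}}\bar x^B .$$

This point complies with the fixing. By Lemma 5, it lies in $[0,1]^E$ and has the required cost.

Let $ax\ge b$ be $q$-simple under the fixing. Let $S$ be its set of at most $q$ destinations, or let $S=T$ if it is $q$-bounded. Write $a^+$ for the positive part of $a$, and apply Theorem 5 to $a^+$ and $S\cap B$ for each untouched $B$. Together with $R$, the resulting sets form a set $F$ that complies with the fixing, serves $S$, and satisfies $a^+(F)\le a^+x$.

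Now add to $F$ all the unfixed edges with $a(e)<0$. The new set $F'$ still complies with the fixing and serves $S$. Since $x\le1$, and $x$ agrees with $F'$ on the fixed edges, we get $b\le a(F')\le ax$. ∎

**Proof of Theorems 2 and 4.** Theorem 2 is the case $k=0$ of Theorem 6.

Suppose that Theorem 4 fails. Then there is a sequence of regular instances with $n\to\infty$, and of trees with $2^{o(W)}$ leaves, whose bounds are at least $(\theta2^{-e_J}+\varepsilon)\mathrm{OPT}$. Each tree has a leaf of depth $o(W)$. By Theorems 6 and 1, the value at this leaf is $\lesssim\theta2^{-e_J}\Lambda\lesssim\theta2^{-e_J}\mathrm{OPT}$, a contradiction. ∎

## 8. CONCLUDING REMARKS

We have determined, up to 0.3%, the asymptotic strength of the relaxation of [8] on rooted instances with uniform destinations. No family of inequalities with bounded integer coefficients, or based on a bounded number of demands, improves it by more than that amount. A larger improvement in the design variables requires inequalities that involve $\Omega(n^{1/(2^L-1)})$ demands and also have coefficients of at least that order. The paths in our constructions are internally node-disjoint, so the same results hold for the node-disjoint version of the problem.

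The results are asymptotic, and they do not predict the gaps at the sizes tested in [8], where the additional inequalities are useful. They do not cover branching on general disjunctions, cuts derived from the value of an incumbent solution, or extended formulations such as that of [10].

For $L=2$, the transition takes place at the single scale $q=n^{1/3}$. For $L=3$, we have not determined the value of $\mathrm{LP}_q$ when $q$ lies between $n^{2/7}$ and $n^{3/7}$. It also remains open whether the hop-level formulation of [10] comes within the factor $\theta$ of the optimum on these instances.

## REFERENCES

[1] S. Ahn, C. Cooper, G. Cornuéjols, and A. Frieze, Probabilistic analysis of a relaxation for the k-median problem, Math Oper Res 13 (1988), 1–31.

[2] Q. Botton, B. Fortz, L. Gouveia, and M. Poss, Benders decomposition for the hop-constrained survivable network design problem, INFORMS J Comput 25 (2013), 13–26.

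[3] A.E.F. Clementi, M. Di Ianni, M. Lauria, A. Monti, G. Rossi, and R. Silvestri, On the bounded-hop MST problem on random Euclidean instances, Theoret Comput Sci 384 (2007), 161–167.

[4] I. Diarrassouba, A.R. Mahjoub, and I.M. Almudahka, Optimization algorithms for the k edge-connected L-hop-constrained network design problem, Soft Comput (2024), doi:10.1007/s00500-023-09541-7.

[5] I. Diarrassouba, M. Mahjoub, A.R. Mahjoub, and H. Yaman, k-node-disjoint hop-constrained survivable networks: Polyhedral analysis and branch and cut, Ann Telecommun 73 (2018), 5–28.

[6] A. Frieze and W. Pegden, Separating subadditive Euclidean functionals, Random Structures Algorithms 51 (2017), 375–403.

[7] M.X. Goemans and D.J. Bertsimas, Survivable networks, linear programming relaxations and the parsimonious property, Math Program 60 (1993), 145–166.

[8] D. Huygens, M. Labbé, A.R. Mahjoub, and P. Pesneau, The two-edge connected hop-constrained network design problem: Valid inequalities and branch-and-cut, Networks 49 (2007), 116–133.

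[9] D. Huygens, A.R. Mahjoub, and P. Pesneau, Two edge-disjoint hop-constrained paths and polyhedra, SIAM J Discrete Math 18 (2004), 287–312.

[10] A.R. Mahjoub, L. Simonetti, and E. Uchoa, Hop-level flow formulation for the survivable network design with hop constraints problem, Networks 61 (2013), 171–179.

[11] W. Pegden and A. Sevekari, Comb inequalities for typical Euclidean TSP instances, Preprint, 2020.
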